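# A Short Proof of the Validity of Adaptive Random Bandwidth in CAViaR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives elementary proofs of the two theorems behind the *adaptive random bandwidth* method of Hecq and Sun (2021): asymptotic unbiasedness of the density estimator, and consistency of the matrix it supplies to Wald tests. Each Monte Carlo draw produces a uniform probability density on a short interval, so the first theorem reduces to one inequality. The second follows by counting residuals in such intervals, using a martingale variance bound and finite grids. Neither proof takes a limit in the number of draws. Both theorems therefore hold for any number of draws, even one, and for the analytic version of the method.

**JEL Codes:** C22

**Keywords:** CAViaR models, quantile regression, covariance matrix estimation, random bandwidth.

## 1 Introduction

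The value at risk of a portfolio is, up to sign, a conditional quantile of its return. The CAViaR models of Engle and Manganelli (2004) let this quantile follow an autoregression, which is fitted by quantile regression. Choosing among such models calls for Wald tests. These depend on the conditional density of the return at the quantile, which is unknown and changes over time.

Hecq and Sun (2021, HS hereafter) estimate this density by averaging $n$ difference quotients, whose steps come from random perturbations of the fitted parameter. They call the method *adaptive random bandwidth* (ARB). Their main result, HS Theorem 2, says that the density estimator is asymptotically unbiased. Its counterpart for inference, HS Theorem 5, says that the resulting matrix estimator is consistent.

This paper proves both results by analysing a single draw. One difference quotient is already a probability density as a function of the observation, and averaging over draws cannot increase the expected absolute error. The first theorem then takes a few lines. The second takes two short lemmas, which also deal with the dependence of the fitted parameter on the sample. No strong law over the draws, mixing condition or empirical process theorem is used.

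Section 2 fixes the model. Section 3 lists the conditions, reviews earlier work and states the results, and Section 4 concludes. The proofs are in Appendix A. Appendix B shows that two conventions of HS cannot be dropped.

## 2 The CAViaR model

Let $\mathcal F_t$ be the information generated by the returns $y_s$ and the covariates $x_s$ for $s\le t$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. The conditional $\tau$-th quantile of $y_t$ is $f_t(\beta^o)$, where

$$
f_t(\beta)=\beta_0+\sum_{i=1}^q\beta_i f_{t-i}(\beta)+\sum_{j=1}^r\beta_{q+j}\,l(x_{t-j}),\qquad \beta\in\mathbb R^d,\quad d=q+r+1 .
$$

We use only that $f_t(\beta)$ is predictable and continuously differentiable in $\beta$. Let $\hat\beta$ be the quantile regression estimator from $T$ observations. With gradients taken as columns, write

$$
\epsilon_t=y_t-f_t(\beta^o),\qquad \hat\epsilon_t=y_t-f_t(\hat\beta),\qquad g_t=\nabla f_t(\beta^o),\qquad \hat g_t=\nabla f_t(\hat\beta).
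$$

The density of $\epsilon_t$ given $\mathcal F_{t-1}$ is denoted by $h_t(\cdot)$.

## 3 Covariance matrix estimation by adaptive random bandwidth

### 3.1 Asymptotic setting

The asymptotic covariance matrix of $\sqrt T(\hat\beta-\beta^o)$ is $D_T^{-1}A_TD_T^{-1}$, where

$$
A_T=\frac{\tau(1-\tau)}T\sum_{t=1}^T\mathbb E[g_tg_t'],\qquad D_T=\mathbb E[\bar D_T],\qquad \bar D_T=\frac1T\sum_{t=1}^T h_t(0)\,g_tg_t' .
$$

HS assume the regularity conditions and the asymptotic normality result of Engle and Manganelli (2004). We need the following parts of them.

* **(A1)** There are constants $N$ and $L$ such that every $h_t$ is bounded by $N$ and is $L$-Lipschitz.
* **(A2)** On a ball $U$ centred at $\beta^o$ we have $\|\nabla f_t(\beta)\|\le F_t$, where $F_t$ is predictable and $\sup_t\mathbb E[F_t^3]<\infty$. The modulus $m_t(\delta)=\sup_{\|\beta-\beta^o\|\le\delta}\|\nabla f_t(\beta)-g_t\|$ satisfies $\sup_t\mathbb E[F_t\,m_t(\delta)]=O(\delta)$ as $\delta\to0$.
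* **(A3)** $\sqrt T(\hat\beta-\beta^o)=O_p(1)$.

Condition (A1) is their AN2. Condition (A2) is their AN1, with its Lipschitz bound understood uniformly over the neighbourhood. Condition (A3) comes from asymptotic normality.

To pass from $\bar D_T$ to its mean, HS invoke Theorem 3 of Engle and Manganelli (2004), whose hypotheses include a law of large numbers:

* **(A4)** $\bar D_T-D_T\overset{p}{\to}0$.

This condition does not involve the estimator. Theorem 2 below shows that it is necessary as well as sufficient for consistency.

### 3.2 Existing methods and proofs

The classical consistency proofs for kernel estimators of $D_T$ use a bandwidth $c_T$ with $\sqrt T c_T\to\infty$ (Powell, 1991; Engle and Manganelli, 2004). The estimation error in $\hat\beta$ is then negligible relative to the bandwidth. Kato (2012) gives distribution theory for such estimators. In ARB the bandwidth and the estimation error have the same order, and the averaged kernel is unbounded, so the classical proofs do not apply.

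Small steps have been studied elsewhere. Brown and Wang (2005) and Zeng and Lin (2008) use Gaussian perturbations of order $T^{-1/2}$ to estimate the slopes of nonsmooth estimating functions. Hong, Mahajan and Nekipelov (2015) weaken the step size conditions for numerical derivatives by empirical process methods. These estimators differ from ARB.

The only earlier proofs for ARB that we know are those in Appendix C of HS. Their unbiasedness proof combines dominated convergence, Kolmogorov's strong law over the draws, a split by the sign of the bandwidth and a Taylor expansion. Their consistency proof adds a mean square calculation for $T^{-1}\sum_t(\hat h_t-h_t(0))$, where $\hat h_t$ is the ARB estimator, and then inserts the weights $\hat g_t\hat g_t'$. That calculation holds $\hat\beta$ fixed while integrating over $y_t$, omits the covariances between dates, and treats a random bound on $\hat h_t$ as a constant. Moreover, convergence of an unweighted average does not imply convergence of a weighted one. We bypass this intermediate statement, HS Corollary 3, and make no claim about it.

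Our tools are classical. Lemma 4 uses the grid and monotonicity device found in Bickel (1975); see Koul and Ossiander (1994) for residual empirical processes with predictable weights. Lemma 5 is a quantitative form of the familiar fact that a regression quantile with $d$ parameters generically interpolates at most $d$ observations (Koenker, 2005). Both lemmas are proved in full.

### 3.3 Validity of the adaptive random bandwidth method

For $x\ne0$, put $I(x)=(\min(x,0),\max(x,0)]$ and

$$
k(e,x)=\frac{\mathbf 1\{e\le x\}-\mathbf 1\{e\le0\}}{x}=\frac{\mathbf 1\{e\in I(x)\}}{|x|}. \tag{1}
$$

Thus $k(\cdot,x)$ is the uniform probability density between $0$ and $x$.

Fix a positive definite matrix $V$. Let $z_1,z_2,\ldots$ be i.i.d. $N(0,V)$ and independent of the data. In the notation of HS, $z_i=\sqrt T(b_i-\hat\beta)$. As in HS, the bandwidths $\hat g_t'z_i/\sqrt T$ are assumed to be nonzero. The ARB estimators are

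$$
\hat h_t=\frac1n\sum_{i=1}^n k\Big(\hat\epsilon_t,\frac{\hat g_t'z_i}{\sqrt T}\Big),\qquad 
\hat D_T=\frac1T\sum_{t\notin J}\hat h_t\,\hat g_t\hat g_t', \tag{2}
$$

with $\hat h_t=0$ when $\hat\epsilon_t=0$. Here $J$ is the set of the $d$ dates with the smallest $|\hat\epsilon_t|$. HS regard these residuals as zeros, in the footnote to their Theorem 2. We also allow $n=\infty$, meaning that the average over draws is replaced by the expectation over one draw. This is the analytic estimator of HS Corollary 4.

HS Theorem 2 concerns an expectation written $\mathbb E_{y_t,\hat\beta}$. Their proof evaluates it by integrating first over $y_t$, with the parameter held fixed, and then over $\hat\beta$. The zero residual case is a null event in the first integration. Explicitly, with $Z=(z_i)_{i\ge1}$,

$$
\begin{aligned}
\mu_t(\beta)&=\frac1n\sum_{i=1}^n\int k\Big(y-f_t(\beta),\frac{\nabla f_t(\beta)'z_i}{\sqrt T}\Big)\,h_t\big(y-f_t(\beta^o)\big)\,dy,\\
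\mathbb E_{y_t,\hat\beta}[\hat h_t\mid\mathcal F_{t-1}]&=\mathbb E[\mu_t(\hat\beta)\mid\mathcal F_{t-1},Z].
\end{aligned} \tag{3}
$$

Their proof lets $n\to\infty$ and then $T\to\infty$. Only the second limit is needed.

**Theorem 1 (Asymptotic unbiasedness; HS Theorem 2).** *Under (A1)–(A3),*

$$
\sup_{1\le n\le\infty}\ \max_{t\le T}\ \mathbb E\,\Big|\,\mathbb E_{y_t,\hat\beta}[\hat h_t\mid\mathcal F_{t-1}]-h_t(0)\Big|\longrightarrow0\qquad\text{as }T\to\infty .
$$

*In particular, the difference tends to zero in probability for any choice of $n=n_T$ and $t=t_T\le T$.*

**Proof.** See Appendix A.1. ∎

The order of integration in (3) matters. Under the joint conditional law of $(y_t,\hat\beta)$, the same assertion can fail at a given date (Appendix B.1). The next theorem involves no such convention. It concerns the statistic actually computed, with $\hat\beta$ fitted on the same sample.

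**Theorem 2 (Consistency; HS Theorem 5).** *Under (A1)–(A3), for every $\varepsilon>0$,*

$$
\sup_{1\le n\le\infty}P\big(\|\hat D_T-\bar D_T\|>\varepsilon\big)\longrightarrow0\qquad\text{as }T\to\infty .
$$

*Hence, for any choice of $n=n_T$, we have $\hat D_T-D_T\overset p\to0$ if and only if (A4) holds.*

**Proof.** See Appendix A.2. ∎

HS also propose repeating the calculation with $V$ replaced by the estimated covariance matrix. The same proof covers this.

**Corollary 3.** *Theorem 2 remains true if $V$ is replaced by a positive definite matrix $\hat V$ computed from the data and earlier draws, provided that $\hat V$ and $\hat V^{-1}$ are $O_p(1)$ and the new draws are conditionally i.i.d. $N(0,\hat V)$.*

**Proof.** See Appendix A.3. ∎

## 4 Conclusions

Each ARB draw counts residuals in short intervals and divides by the lengths of those intervals. To first order, estimation error shifts the intervals without changing their lengths. This explains why the bandwidth may be as small as the estimation error. One draw already gives consistency, and further draws serve only to reduce simulation noise.

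## Appendix A Proofs

### A.1 Proof of Theorem 1

By (1), the $i$-th integral in (3) is an average of values of $h_t$, so it lies in $[0,N]$. Let $\delta$ be smaller than the radius of $U$. If $\|\beta-\beta^o\|\le\delta$, these values are taken at points within $F_t(\delta+\|z_i\|/\sqrt T)$ of zero. By (A1),

$$
\mathbb E\,|\mu_t(\hat\beta)-h_t(0)|\le L\,\mathbb E[F_t]\Big(\delta+\frac{\mathbb E\|z_1\|}{\sqrt T}\Big)+N\,P\big(\|\hat\beta-\beta^o\|>\delta\big).
$$

With $\delta=T^{-1/4}$, the right side tends to zero uniformly in $t$ and $n$. Conditioning on $(\mathcal F_{t-1},Z)$ leaves $h_t(0)$ unchanged and does not increase the $L^1$ norm. ∎

### A.2 Proof of Theorem 2

Fix $R\ge1$ and let $B_T=\{\sqrt T\|\hat\beta-\beta^o\|\le R\}$. Take $T\ge3$ so large that $R/\sqrt T$ is smaller than the radius of $U$, and put

$$
\hat e_t=\sqrt T\,\hat\epsilon_t,\qquad \eta=T^{-1/(4d+4)},\qquad \rho=T^{-2d-2}.
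$$

Constants $C$ depend only on $R$, $d$, $V$ and the constants in (A1) and (A2). The first lemma counts residuals in short intervals.

**Lemma 4.** *Let $w\ge0$ and $a\le b$ be nonrandom functions on $\mathbb R^d$ that vanish at $0$ and are $\Lambda$-Lipschitz, with $\Lambda\ge1$. Then*

$$
\mathbb E\Big[\mathbf 1_{B_T}\Big|\frac1{\sqrt T}\sum_{t=1}^T w(\hat g_t)\mathbf 1\{a(\hat g_t)<\hat e_t\le b(\hat g_t)\}-\frac1T\sum_{t=1}^T h_t(0)\,w(g_t)\big(b(g_t)-a(g_t)\big)\Big|\Big]\le C\Lambda^3\eta .
$$

**Proof.** Put $G_t=(3R+4)\Lambda F_t$. First consider predictable weights $w_t\in[0,G_t]$ and predictable intervals $I_t\subset[-G_t,G_t]$, possibly empty, of length $|I_t|$. By (A1), the probability $p_t=P(\sqrt T\epsilon_t\in I_t\mid\mathcal F_{t-1})$ satisfies

$$
p_t\le \frac{2NG_t}{\sqrt T},\qquad \Big|p_t-\frac{h_t(0)|I_t|}{\sqrt T}\Big|\le\frac{2LG_t^2}{T}.
$$

The variables $w_t(\mathbf 1\{\sqrt T\epsilon_t\in I_t\}-p_t)$ are martingale differences with variances at most $\mathbb E[G_t^2p_t]\le C\Lambda^3T^{-1/2}$. They are uncorrelated, so

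$$
\mathbb E\,\Big|\frac1{\sqrt T}\sum_t w_t\mathbf 1\{\sqrt T\epsilon_t\in I_t\}-\frac1T\sum_t h_t(0)\,w_t|I_t|\Big|\le C\Lambda^3T^{-1/4}. \tag{4}
$$

Now take an $\eta$-net of the ball $\{\|u\|\le R\}$ consisting of at most $C\eta^{-d}$ of its points. Write $m_t=m_t(R/\sqrt T)\le2F_t$ and $r_t=\eta F_t+(R+\Lambda)m_t$. By (A2), $\mathbb E[F_tr_t]\le C\Lambda\eta$.

On $B_T$, some net point $u$ is within $\eta$ of $\sqrt T(\hat\beta-\beta^o)$. For this $u$ and every $t$, the mean value theorem gives

$$
\big|\hat e_t-(\sqrt T\epsilon_t-g_t'u)\big|\le\eta F_t+Rm_t .
$$

Also, replacing $\hat g_t$ by $g_t$ changes each of $w$, $a$ and $b$ by at most $\Lambda m_t$. The first sum in the lemma therefore lies between the two values of the first sum in (4) given by

$$
w_t^\pm=\max\{w(g_t)\pm r_t,\,0\},\qquad I_t^\pm=g_t'u+\big(a(g_t)\mp r_t,\ b(g_t)\pm r_t\big].
$$

For each fixed net point, these choices are predictable and obey the bounds required for (4). The shift $g_t'u$ does not affect lengths, so $w_t^\pm|I_t^\pm|$ is within $C\Lambda F_tr_t$ of $w(g_t)(b(g_t)-a(g_t))$ for every $u$. Summing (4) over both signs and all net points bounds the expectation in the lemma by $C\Lambda^3\eta^{-d}T^{-1/4}+C\Lambda^2\eta$. Finally, $\eta^{-d}T^{-1/4}=\eta$. ∎

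The second lemma keeps the retained residuals away from the singularity of $k$.

**Lemma 5.** *With probability tending to one, $\max_{t\le T}F_t\le T^{2/5}$ and $|\hat\epsilon_t|>\rho$ for all $t\notin J$.*

**Proof.** By Markov's inequality, the first assertion fails with probability at most $CT\cdot T^{-6/5}$. By (A3), $P(\hat\beta\in U)\to1$. Suppose both events occur and the second assertion fails. Then $d+1$ residuals are at most $\rho$ in absolute value. Hence $|y_t-f_t(\beta)|\le2\rho$ at $d+1$ dates, for some $\beta$ in a fixed $(\rho/T)$-net of $U$.

For given $\beta$ and given dates, successive conditioning and (A1) bound the probability of this by $(4N\rho)^{d+1}$. A union bound over net points and dates gives $C(T/\rho)^d\,T^{d+1}\rho^{d+1}=C/T$. ∎

**Proof of the theorem.** Let $\mathbb E^*$ denote expectation restricted to the intersection of $B_T$ with the event in Lemma 5. This intersection depends only on the data. Fix a unit vector $v$, let $z\sim N(0,V)$ be one draw, and put

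$$
S(z)=\frac1{\sqrt T}\sum_{t\notin J}\frac{(v'\hat g_t)^2}{|\hat g_t'z|}\,\mathbf 1\{\hat e_t\in I(\hat g_t'z)\}.
$$

It suffices to prove

$$
\mathbb E^*\big|S(z)-v'\bar D_Tv\big|\longrightarrow0. \tag{5}
$$

Indeed, on the restricting event $v'\hat D_Tv$ is the average of $S(z_1),\ldots,S(z_n)$, or the mean of $S(z)$ over $z$ when $n=\infty$. So the left side of (5) bounds $\mathbb E^*|v'(\hat D_T-\bar D_T)v|$ for every $n$. By (A3) and Lemma 5, the limiting probability of the excluded event can be made arbitrarily small by taking $R$ large. The theorem then follows from Markov's inequality, since finitely many quadratic forms determine a symmetric matrix.

To prove (5), let $\lambda=(\log T)^{-2}$. Define $S_\lambda(z)$ like $S(z)$, but sum over all dates and use the weights $w(\hat g_t)$, where

$$
w(g)=\frac{(v'g)^2}{\max\{|g'z|,\lambda\|g\|\}},\qquad w(0)=0 .
$$

We will use twice that, for $g\neq0$, the variable $|g'z|/\|g\|$ has a density bounded by $C$.

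*Step 1: $S_\lambda$ is close to the target.* By the quotient rule, $w$ is Lipschitz with constant $\Lambda=(3+\|z\|)/\lambda^2$. Apply Lemma 4 for fixed $z$, with $a(g)=\min(g'z,0)$ and $b(g)=\max(g'z,0)$. The product $w(g)(b(g)-a(g))$ lies in $[0,(v'g)^2]$. It equals $(v'g)^2$ unless $|g'z|<\lambda\|g\|$, which has probability at most $C\lambda$. Integrating over $z$ gives

$$
\mathbb E^*\big|S_\lambda(z)-v'\bar D_Tv\big|\le C(\lambda^{-6}\eta+\lambda)\longrightarrow0 .
$$

*Step 2: $S$ is close to $S_\lambda$.* Since $w(\hat g_t)\le T^{2/5}/\lambda$, the dates in $J$ contribute at most $d\,T^{-1/10}/\lambda$ to $S_\lambda$. For $t\notin J$, the summands of $S$ and $S_\lambda$ differ only if $|\hat e_t|\le|\hat g_t'z|<\lambda\|\hat g_t\|$, and then by at most $\|\hat g_t\|^2/|\hat g_t'z|$. The mean of this difference over $z$ is zero unless $|\hat e_t|<\lambda\|\hat g_t\|$. In that case it is at most

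$$
C\|\hat g_t\|\int_{|\hat e_t|/\|\hat g_t\|}^{\lambda}\frac{ds}s\le C\|\hat g_t\|\log T,
$$

because the lower limit exceeds $\rho$ on the event in Lemma 5. Now apply Lemma 4 with weight $\|g\|$, endpoints $\pm\lambda\|g\|$ and $\Lambda=1$:

$$
\mathbb E^*\Big[\frac1{\sqrt T}\sum_t\|\hat g_t\|\,\mathbf 1\{|\hat e_t|<\lambda\|\hat g_t\|\}\Big]\le C(\lambda+\eta).
$$

Therefore

$$
\mathbb E^*|S(z)-S_\lambda(z)|\le d\,T^{-1/10}/\lambda+C(\lambda+\eta)\log T\longrightarrow0 .
$$

The two steps prove (5). ∎

### A.3 Proof of Corollary 3

Fix $c>1$. When the eigenvalues of $\hat V$ lie in $[1/c,c]$, the $N(0,\hat V)$ density is at most $c^d$ times the $N(0,cI)$ density. So (5) for $V=cI$ implies (5) for $\hat V$, restricted to that event. By assumption, the limiting probability of the complementary event is arbitrarily small for large $c$. The reduction following (5) now applies unchanged. ∎

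## Appendix B Two counterexamples

In both examples the $y_t$ are i.i.d. $N(0,1)$, $\tau=1/2$ and $\beta^o=0$. For a fixed gradient $g\ne0$, let $\varphi$ be the density of $g'z$. The averaged kernel is

$$
\kappa(e)=\mathbb E\,k\big(e,g'z/\sqrt T\big)=\sqrt T\,K(\sqrt Te),\qquad K(s)=\int_{|s|}^\infty\frac{\varphi(x)}x\,dx .
$$

The function $K$ decreases in $|s|$, is of order $\log(1/|s|)$ near zero, and has Gaussian tails. In particular, $\int\kappa^2=O(\sqrt T)$.

### B.1 The order of integration in Theorem 1

Let $\mathcal F_0$ be trivial and $f_t(\beta)=\beta_0+\beta_1\mathbf 1\{t\in H\}$. The set $H$ contains the date $1$. For each $j\ge3$ with $|y_1|>2^{-j/4}$, it also contains the odd dates in $(2^{j-1},2^j]$. The regressor is predictable and bounded, and almost surely it eventually alternates between $0$ and $1$. This is thus a regular median regression with a nonrandom, nonsingular limiting design. The fitted value $f_1(\hat\beta)$ is the median of $\{y_t:t\in H,\ t\le T\}$.

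Take $T=2^j$, so that this set has an odd number of elements. If $|y_1|\le T^{-1/4}$, its only element is $y_1$, and $\hat\epsilon_1=\hat h_1=0$. Otherwise it contains at least $T/4$ further observations. By Hoeffding's inequality given $y_1$, the median is then within $T^{-1/4}/2$ of zero, except with probability at most $2e^{-c\sqrt T}$ for some $c>0$. Outside this exceptional event, $\kappa(\hat\epsilon_1)\le\kappa(T^{-1/4}/2)\to0$.

A nonzero $\hat\epsilon_1$ equals $y_1-y_s$ for some $s\ge2$, so

$$
\mathbb E\big[\kappa(\hat\epsilon_1)^2;\ \hat\epsilon_1\ne0\big]\le\sum_{s=2}^T\mathbb E\big[\kappa(y_1-y_s)^2\big]=O(T^{3/2}).
$$

By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ as well. Hence the ordinary expectation $\mathbb E[\hat h_1\mid\mathcal F_0]$ tends to $0$ along $T=2^j$, for every choice of $n$, whereas $h_1(0)=(2\pi)^{-1/2}$.

### B.2 The deletion of the smallest residuals in Theorem 2

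Let $f_t(\beta)=\beta$ and let $T$ be even. Every point between the two middle observations minimises the quantile regression objective. Choose $\hat\beta$ strictly between them and within $e^{-T}$ of the lower one. If only exact zeros were deleted, that observation alone would contribute at least $T^{-1}\kappa(e^{-T})\ge c\sqrt T$ to $\hat D_T$ when $n=\infty$. The divergence persists for finite $n=n_T$ growing fast enough. The deletion rule of HS therefore cannot be replaced by the deletion of exact zeros.
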